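# Rating mismatch in consensus-based current sharing for DC microgrids: the weight-independent tolerance is exponentially small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much the ratings of $N$ generators may differ if the secondary control layer of Tucci, Meng, Guerrero and Ferrari-Trecate must work for all connected graphs, line resistances and consensus weights. We use their linear model, with resistive lines, current loads and identical primary loops. If the integral gain and the common primary transfer function can be tuned, the critical ratio $\kappa_N$ between the largest and the smallest rating satisfies
$$\tfrac1{50}\,4^{-N/5}\le \kappa_N-1\le 7\cdot 4^{-N/5},\qquad N\ge5 .$$
With unit-gain primary loops, the tolerance is still positive, but it is at most $16\cdot2^{-N/2}$ for large $N$. Its exact exponent remains open. For given topologies and ratings, we also provide a necessary and sufficient condition for a stabilizing tuning to exist for every choice of the weights.

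## 1 Introduction

The Distributed Generation Units (DGUs) of a DC microGrid (mG) should supply the loads in proportion to their ratings, while the average voltage stays at its nominal value. Tucci, Meng, Guerrero and Ferrari-Trecate [1] obtain both properties with one consensus integrator per DGU. Their closed loop is governed by $Q=LDM$, where $L$ and $M$ are the Laplacians of the communication and electrical graphs, and the diagonal matrix $D$ collects the inverse ratings. They prove stability when $D=I$, and when $LDM=MDL$. They also exhibit an unstable mG with nine DGUs, whose ratings differ by a factor above $1600$.

Later schemes handle unequal ratings by changing the controller and regulating a rating-weighted average of the voltages [2, 3]. The original matrix product reappears in droop-free AC mGs. Lemma 3 of [4] asserts that it is stable for every $D$, but this conflicts with the example in [1] and with those given below.

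Of the two conditions in [1], only $D=I$ leaves both graphs and all their weights free. This is the freedom needed for plug-and-play operation. However, $D=I$ is an exact equality, and a gain error in a current sensor enters the loop as a change of rating. For one fixed mG, a small mismatch is harmless by continuity. Since the weights range over a noncompact set, this argument leaves a basic question open: *is there a mismatch that is tolerated whatever the weights are, and how large is it?*

**Paper contributions.** We show that, in the model of [1], such a tolerance exists for every $N$ and decays exponentially with $N$.

When the integral gain and the common primary loop can be tuned, we find the tolerance up to a constant factor: it is of order $4^{-N/5}$. This order is attained with a single mismatched DGU, and with both graphs equal to a ring with one extra node. For $N=50$, an error of seven parts per million can defeat every tuning. With the unit-gain loops of [1], the tolerance is smaller by a further exponential factor. These are worst-case statements, and our constructions use very uneven weights.

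The main tool is an expansion of the characteristic polynomial of $Q$ over pairs of partitions of the DGUs. It yields an exact test for given topologies and ratings. When communication follows the power lines, it also identifies all topologies that can be stabilized by tuning for arbitrary ratings and weights.

The closest earlier result that we know is the forest expansion of Chen et al. [5, Theorem 3]. It concerns the slow modes of an economic dispatch controller, with the electrical network fixed. Here both networks vary, and the tolerance comes from the integrality of the determinants in the expansion. The use of the Cauchy–Binet formula for obtaining weight-independent bounds is known in least squares [6]. Determinants of sparse matrices are bounded in [7, 8], where rows with two nonzero entries are read as edges of a graph, as in our Appendix A. The permanent bound of [9], combined with our expansion, would give the lower bound on $\kappa_N-1$ up to a factor $N$. Lemma 1 removes this factor.

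**Paper organization.** Section 2 recalls the model and defines the tolerances. The matrix $Q$ is analyzed in Section 3, and the tolerances are estimated in Section 4. Section 5 contains examples. The two longer proofs are given in the appendices.

**Notation and basic definitions.** We set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The average of a vector $v$ is $\langle v\rangle$, and $H^1$ is the subspace of vectors with zero average. The submatrix of $A$ with rows $X$ and columns $Y$ is $A[X,Y]$, and we write $A[X]$ if all columns are kept.

The parts of a partition $\pi$ of $\mathcal V$ are called *clusters* and are listed in a fixed order. Their indicator vectors are the columns of $U_\pi\in\{0,1\}^{N\times|\pi|}$. A partition is *$\mathcal G$-connected* if each cluster induces a connected subgraph of $\mathcal G$. If $\mathcal G$ has Laplacian $L$, then $w_L(\pi)$ is the sum, over the spanning forests whose components are the clusters of $\pi$, of the product of the edge weights. For positive weights, $w_L(\pi)>0$ if $\pi$ is $\mathcal G$-connected, and $w_L(\pi)=0$ otherwise.

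A square matrix of order $m\ge2$ is *fully indecomposable* if any $k$ rows, $1\le k<m$, have nonzero entries in at least $k+1$ columns. A nonzero matrix of order one is also fully indecomposable. We will use the following known facts.

**Proposition 1.**

(i) *If $L$ is a Laplacian and $X,Y\subseteq\mathcal V$ have $m$ elements each, then*
$$\det L[X^c,Y^c]=(-1)^{\sum_{i\in X}i+\sum_{j\in Y}j}\sum_{|\pi|=m}w_L(\pi)\det U_\pi[X]\,\det U_\pi[Y].$$

(ii) *Row and column permutations bring every nonsingular matrix to a block triangular form with fully indecomposable diagonal blocks.*

(iii) *The permanent of a fully indecomposable nonnegative integer matrix with row sums $r_i$ is at most $1+\prod_i(r_i-1)$.*

*Proof.* Point (i) is the all-minors matrix-tree theorem [10]. For (ii), see [11, Section 4.2]. Point (iii) is the main result of [9]. ∎

## 2 Consensus-based secondary control

### 2.1 Closed-loop model

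The electrical graph $\mathcal G_{el}$ is weighted by the line conductances and has Laplacian $M$. The communication graph $\mathcal G_c$ is weighted by the consensus coefficients and has Laplacian $L$. DGU $i$ has rating $s_i>0$, and we set $S=\operatorname{diag}(s_i)=D^{-1}$. The *rating ratio* is $\max_i s_i/\min_i s_i$. By an mG we mean a triple $(L,M,S)$ satisfying the following assumption.

**Assumption 1.** Both graphs are undirected and connected, and their weights are positive.

The closed loop of [1] is
$$\dot{\Delta V}=-k_I\,LD\,I_t,\qquad I_t=I_L+MV,\qquad V=F(z)\,(V_{ref}\mathbf 1+\Delta V). \tag{1}$$
Here $V$, $I_t$ and $I_L$ collect the voltages, the output currents and the constant load currents. The integral gain is $k_I>0$, and $z$ is the Laplace variable.

The scalar transfer function $F$ describes the primary loop and is common to all DGUs. The cases $F=1$ and $F=\omega_c/(z+\omega_c)$ are studied in [1], where it is also noted that $F$ can be shaped by pre-filters. Accordingly, we call $F$ *admissible* if it is real rational, proper, has no poles in $\operatorname{Re}z\ge0$, and satisfies $F(0)=1$.

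### 2.2 Control objectives

The range of $Q=LDM$ lies in $H^1$. Let $\Lambda$ be the spectrum of the restriction of $Q$ to $H^1$. Triangularizing this restriction, as in [12], shows that the zero-average part of (1) is exponentially stable if and only if
$$z+k_I\lambda F(z)\ne0\qquad\text{for all }\lambda\in\Lambda,\ \operatorname{Re}z\ge0. \tag{2}$$
In this case we call the closed loop *stable*. Then $LDI_t\to0$, which is current sharing. If $\langle\Delta V(0)\rangle=0$, one also has $\langle V\rangle\to V_{ref}$, which is voltage balancing.

**Definition 1.** An mG is *tunable* if (2) holds for some $k_I>0$ and some admissible $F$.

The tuning may depend on the whole mG, but it does not modify $L$, $M$ or $S$.

**Definition 2.** The *critical ratio* $\kappa_N$ is the supremum of the numbers $\kappa\ge1$ such that every mG with $N$ DGUs and rating ratio at most $\kappa$ is tunable. The ratio $\kappa_N^u$ is defined in the same way, with "tunable" replaced by "stable for $F=1$". The *tolerances* are $\kappa_N-1$ and $\kappa_N^u-1$.

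For $F=1$, condition (2) means that $\operatorname{Re}\lambda>0$ on $\Lambda$, regardless of $k_I$. The results of [1] give $1\le\kappa^u_N\le\kappa_N$.

## 3 Analysis of the complete system

### 3.1 Properties of the matrix $Q$

For partitions $\sigma$ and $\pi$ with the same number of clusters, we define the *table*
$$T_S(\sigma,\pi)=U_\sigma^TSU_\pi .$$
Its $(i,j)$ entry is the total rating of the DGUs that belong to both the $i$-th cluster of $\sigma$ and the $j$-th cluster of $\pi$. For $S=I$, the table $T_I(\sigma,\pi)$ counts these DGUs. Hence $T_I$ is a nonnegative integer matrix whose entries sum to $N$, and it has the same zero pattern as $T_S$.

**Proposition 2.** *For all nonnegative edge weights, the polynomial $p_S(z)=\det S\,\det(zI+Q)$ satisfies*
$$p_S(z)=\sum_{m=1}^Nz^m\sum_{|\sigma|=|\pi|=m}w_M(\sigma)\,w_L(\pi)\,\det T_S(\sigma,\pi)\,\det T_I(\sigma,\pi). \tag{3}$$
*Under Assumption 1, $0\notin\Lambda$.*

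*Proof.* Since $LDM$ and $DML$ have the same characteristic polynomial, $p_S(z)=\det(zS+ML)$. Expanding in principal minors and using the Cauchy–Binet formula, we get
$$p_S(z)=\sum_{m=1}^Nz^m\sum_{|X|=|Y|=m}\Big(\prod_{i\in X}s_i\Big)\det M[X^c,Y^c]\,\det L[Y^c,X^c].$$
We apply Proposition 1-(i) to both minors. The signs cancel, and the factor multiplying $z^mw_M(\sigma)w_L(\pi)$ is
$$\Big(\sum_X\det U_\sigma[X]\det U_\pi[X]\prod_{i\in X}s_i\Big)\Big(\sum_Y\det U_\sigma[Y]\det U_\pi[Y]\Big).$$
By Cauchy–Binet again, this is $\det T_S\det T_I$.

Under Assumption 1, the coefficient of $z$ is $w_M(\{\mathcal V\})\,w_L(\{\mathcal V\})\,N\sum_is_i>0$. Thus zero is a simple eigenvalue of $Q$. Since $Q$ induces the zero map on $\mathbb R^N/H^1$, it follows that $0\notin\Lambda$. ∎

### 3.2 Stability analysis

We first characterize tunability. The obstruction below is the usual sign obstruction to integral control [13]. The filter has geometrically spaced corner frequencies, as in approximations of fractional-order elements [14].

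**Proposition 3.** *An mG is tunable if and only if $Q$ has no negative real eigenvalue, that is, if and only if $p_S$ has no positive root.*

*Proof.* If $\lambda<0$, the function $z+k_I\lambda F(z)$ is negative at $z=0$ and tends to $+\infty$ along the positive real axis. Hence (2) fails for every tuning.

Conversely, assume that $Q$ has no negative eigenvalue. By Proposition 2, $-\Lambda$ is disjoint from $[0,\infty)$. Choose $\eta>0$ such that $2\eta$ is less than the distance between these sets. Choose an integer $J$ with $\eta J/2>\max_{\Lambda}|\lambda|$, set $\rho=J+1$, and define
$$h(z)=\eta\Big(\sum_{j=1}^J\frac{z}{z+\rho^{2j}}+\frac{z}{\rho^{2J+2}}\Big).$$
On $\operatorname{Re}z\ge0$, the function $h(z)/z$ is finite and has positive real part. It also has a positive limit at infinity. Therefore $z/h(z)=k_IF(z)$, where $k_I>0$ and $F$ is admissible and has no zeros in this half-plane. Condition (2) becomes $h(z)\notin-\Lambda$.

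For $\operatorname{Re}z\ge0$ we have $|z+\rho^{2j}|\ge\max(|z|,\rho^{2j})$. Thus the $j$-th term of the sum has modulus at most one. It is within $1/\rho$ of $0$ if $|z|\le\rho^{2j-1}$, and within $1/\rho$ of $1$ if $|z|\ge\rho^{2j+1}$. At most one index $j$ falls in neither case.

If $|z|\le\rho^{2J+1}$, it follows that $h(z)$ is within $\eta(1+(J+1)/\rho)=2\eta$ of $[0,\infty)$. If $|z|>\rho^{2J+1}$, then $\operatorname{Re}h(z)\ge\eta J(1-1/\rho)\ge\eta J/2$. In both cases, $h(z)\notin-\Lambda$. ∎

We can now eliminate the weights.

**Theorem 1.** *Fix the ratings and the connected topologies $\mathcal G_{el}$ and $\mathcal G_c$. The mG is tunable for every choice of positive weights if and only if*
$$\det T_S(\sigma,\pi)\,\det T_I(\sigma,\pi)\ge0 \tag{4}$$
*for every $\mathcal G_{el}$-connected $\sigma$ and every $\mathcal G_c$-connected $\pi$ with $|\sigma|=|\pi|$.*

*Proof.* If (4) holds, the nonzero polynomial $p_S$ has nonnegative coefficients, and Proposition 3 applies.

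Assume that (4) fails for a pair $(\sigma,\pi)$ with $m$ clusters each. Give weight $t$ to the lines inside the clusters of $\sigma$ and to the links inside the clusters of $\pi$. Give weight zero to all other edges. Only refinements of $\sigma$ and $\pi$ then contribute to (3), and a pair with $m'$ clusters contributes a multiple of $t^{2(N-m')}$. The leading term in $t$ comes from $(\sigma,\pi)$ alone, so $p_S(1)<0$ for large $t$.

This inequality persists when the zero weights are replaced by small positive ones. Since $p_S(z)\to+\infty$ as $z\to+\infty$, the polynomial $p_S$ has a positive root. ∎

**Remark 1.** Condition (4) is automatic if $T_I$ is singular. Otherwise, the permutations in Proposition 1-(ii) bring both $T_I$ and $T_S$ to block triangular form, and the diagonal blocks can be compared one at a time. Blocks of order one never change sign.

A larger block has at least two nonzero entries per row, and the $2\times2$ matrix of ones is singular. Hence a nonsingular block of order at least two has entry sum at least five. Up to permutations, the only one with sum five is $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. In particular, every mG with $N\le4$ is tunable.

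### 3.3 Communication along the power lines

For unequal ratings, the design in [1] copies both the topology and the weights of the electrical graph. The next result tells when it is enough, for tunability, to copy the topology.

**Theorem 2.** *Let $N\ge5$, and let $\mathcal G_{el}$ and $\mathcal G_c$ have the same connected topology $\mathcal G$.*

(i) *If $\mathcal G$ has no cycle of length four or more, the mG is tunable for all ratings and weights. This covers all radial networks.*

(ii) *Otherwise, for every $\kappa>\sqrt3$ there are ratings with ratio $\kappa$, and weights, for which the mG is not tunable.*

*Proof.* In case (i), the biconnected components of $\mathcal G$ are edges and triangles. Replace the edges of each triangle by a star with a new central node. The result is a tree. A connected set of nodes of $\mathcal G$ becomes a subtree if we add the center of each triangle in which it has at least two nodes. This creates no new intersecting pair of sets, because two sets that receive the same center already share a node of that triangle.

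The intersection graph of a family of subtrees of a tree has no induced cycle of length four or more [15]. For the clusters of $\sigma$ and $\pi$, this graph is also bipartite, so it is a forest. A forest has at most one perfect matching. Therefore at most one permutation contributes to $\det T_S$ and $\det T_I$, and (4) holds.

In case (ii), suppose first that some cycle has length at least five. Split it into consecutive nonempty arcs $C_1,\dots,C_4$ with $|C_3|=|C_4|=1$ and $|C_1|-|C_2|\in\{1,2\}$. If there is no such cycle, take a cycle of length four. Some node outside it is adjacent to one of its nodes. Let these two nodes form $C_1$, and let $C_2,C_3,C_4$ be the other nodes of the cycle, in order. In both situations, $1<|C_1|/|C_2|\le3$.

Let $\sigma$ have clusters $C_1\cup C_2$ and $C_3\cup C_4$, and let $\pi$ have clusters $C_4\cup C_1$ and $C_2\cup C_3$. All remaining nodes are singletons in both partitions. Set $s_i=\kappa$ on $C_2\cup C_4$ and $s_i=1$ elsewhere. Then
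$$\det T_S\,\det T_I=\big(|C_1|-\kappa^2|C_2|\big)\big(|C_1|-|C_2|\big), \tag{5}$$
which is negative for $\kappa^2>|C_1|/|C_2|$. ∎

## 4 Tolerance to rating mismatch

Both constructions in this section use the same graph $\mathcal H_N$. Its nodes are $1,\dots,n$, with $n=N-4$, and four further nodes $a,b,c,d$. It consists of the ring
$$1-2-\cdots-n-b-a-c-1$$
and the two edges $bd$ and $dc$. In other words, DGU $d$ is plugged into a ring in parallel with DGU $a$.

### 4.1 Tunable primary control loops

**Theorem 3.** *We have $\kappa_N=\infty$ for $N\le4$, and $\kappa_5=\sqrt2$. For all $N\ge5$,*
$$\frac1{50}\,4^{-N/5}\le\kappa_N-1\le7\cdot4^{-N/5}. \tag{6}$$
*For $N\ge10$, there is a non-tunable mG in which both topologies are $\mathcal H_N$, one rating equals $1+7\cdot4^{-N/5}$, and all other ratings equal $1$.*

*Proof.* See Appendix A. ∎

**Remark 2.** The argument of [1] for $D=I$ uses only that $L$ and $M$ are positive semidefinite with kernel $\mathbb R\mathbf 1$. In that larger class, no mismatch is tolerated. Indeed, let $N\ge3$ and let $D$ be nonscalar. Since $(e_i-e_j)^TD(e_i-e_k)=1/s_i$ for distinct $i,j,k$, the forms $x^Ty$ and $x^TDy$ are not proportional on $H^1$. Hence there are $x,y\in H^1$ with $x^Ty>0>x^TDy$. The matrix $xx^TDyy^T$ has a simple negative eigenvalue, which survives the addition of a small multiple of the projector onto $H^1$ to $xx^T$ and $yy^T$. For Laplacians, the tolerance is positive because $\det T_I$ is an integer.

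### 4.2 Unit-gain and first-order primary control loops

**Theorem 4.** *Let $\beta=\sqrt{1+3^{2/3}}<1.76$. For all $N\ge2$,*
$$\kappa_N^u-1\ge\frac{\beta^{-N}}{8N}.$$
*For all sufficiently large $N$, there is an mG that is unstable for $F=1$, in which both topologies are $\mathcal H_N$, one rating equals $1+16\cdot2^{-N/2}$, and all other ratings equal $1$. Hence $\kappa_N^u-1\le16\cdot2^{-N/2}$ for these $N$.*

*Proof.* See Appendix B. ∎

For large $N$, this mismatch is below the lower bound in (6). The instability in Theorem 4 is then oscillatory, and it can be removed by shaping $F$. Shaping therefore enlarges the tolerance by a factor of at least $2^{N/10}/800$, although the tolerance remains exponentially small.

**Remark 3.** The ratio $\kappa_N^u$ is also critical for first-order loops $F=\omega_c/(z+\omega_c)$ with tunable $k_I$. In this case, (2) concerns the roots of $z^2+\omega_cz+k_I\omega_c\lambda$, whose imaginary parts are opposite. If both roots are stable, their product has positive real part, so $\operatorname{Re}\lambda>0$. Conversely, if $\operatorname{Re}\lambda>0$, the roots $-\omega_c+O(k_I)$ and $-k_I\lambda+O(k_I^2)$ are stable for small $k_I$.

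## 5 Examples

**A non-tunable mG of minimum size.** Let $S=\operatorname{diag}(1,1,3,1,3)$. Let $\mathcal G_c$ be the path $1-2-3-4-5$ and $\mathcal G_{el}$ the path $2-1-5-4-3$. Along each path, use the weights $t,t,1,t$, in this order. Then
$$\begin{aligned}p_S(z)={}&9z^5+(69t^2+48t+9)z^4+(94t^4+304t^3+81t^2)z^3\\&+(-7t^6+128t^5+166t^4)z^2+45t^6z .\end{aligned}$$
The negative term comes from cutting the two edges of weight one. We obtain
$$p_S(t)=t^4(-7t^4+267t^3+539t^2+138t+9),$$
which is negative for $t=50$. For this value, $Q$ has a real eigenvalue below $-50$.

**The seven-DGU network of [1].** Both graphs have the edges $12,13,24,34,45,16,56,47,57$, and the ratings are $10,10,10,5,5,3.33,3.33$. The partitions $\sigma=(\{1,2,3,4,7\},\{5,6\})$ and $\pi=(\{2,4,5,7\},\{1,3,6\})$ are connected, and
$$T_I=\begin{bmatrix}3&2\\1&1\end{bmatrix},\qquad T_S=\begin{bmatrix}18.33&20\\5&3.33\end{bmatrix}.$$
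The determinants have opposite signs. The matched weights used in [1] give a stable mG. By Theorem 1, some other weights on the same edges give a non-tunable one.

## 6 Conclusions

The weight-independent stability proved in [1] for equal ratings survives a positive mismatch, but only an exponentially small one. When the common primary loop can be tuned, the tolerance is of order $4^{-N/5}$, and the obstruction is a sign change in the determinant of a table. If communication follows the lines and there is no cycle longer than three, this obstruction never occurs.

For unit-gain loops, we have not found the exact exponent. Theorem 4 only places the base of the decay between $\sqrt2$ and $1.76$.

## Appendix A: Proof of Theorem 3

Set $\gamma=4^{1/5}$. We start with a determinant bound that is robust to complex perturbations of a fixed relative size.

**Lemma 1.** *Let $T$ be a fully indecomposable nonnegative integer matrix of order $m\ge2$, with entry sum $\nu$. Mark one largest entry in each row. Let $Z$ be a complex matrix with $|Z_{ij}|\le T_{ij}$ at the marked positions and $|Z_{ij}|\le1.04\,T_{ij}$ elsewhere. Then $|\det Z|\le2\gamma^{\nu}$.*

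*Proof.* Let $r_i$ be the row sums of $T$, and obtain $\tilde Z$ by dividing row $i$ of $Z$ by $\gamma^{r_i}$. We must show that $|\det\tilde Z|\le2$. Every row of $T$ has at least two nonzero entries. We call a row *short* if it has exactly two, and *long* otherwise.

Since $5/4<\gamma<4/3$ and $3/2<\gamma^2<2$, the sequences $k\gamma^{-k}$ and $k\gamma^{-2k}$ are largest at $k=4$ and $k=2$, respectively. Hence, for all integers $k\ge1$,
$$k\le\gamma^{k+1},\qquad 1.04\,k\,\gamma^{-2k}<0.7 . \tag{7}$$
Consequently, in a short row of $\tilde Z$ the marked entry has modulus at most $1$, and the other entry has modulus at most $0.7$.

Regard the short rows as the edges of a multigraph whose nodes are the columns. A cycle of length $k$ gives $k$ rows supported on $k$ columns, which forces $k=m$. In that case, $\det\tilde Z$ has at most two nonzero terms, each of modulus at most one, and we are done. Otherwise the multigraph is a forest. If there are $q$ long rows, it has $m-q$ edges and therefore $q\ge1$ trees, isolated columns included.

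*Elimination of the short rows.* Order the columns and the short rows tree by tree. For a tree with column set $C$, the short rows of $\tilde Z$ in that tree form a $(|C|-1)\times|C|$ matrix. For $j\in C$, let $x_j$ be $(-1)^j$ times the minor obtained by deleting column $j$. An empty minor equals one.

Up to sign, $x_j$ is the product, over the edges of the tree, of the entry at the endpoint farther from $j$. Thus $|x_j|\le1$. If $j\ne j'$ lie in the same tree, an edge on the path between them contributes its unmarked entry to $x_j$ or to $x_{j'}$. Hence each tree has at most one column with $|x_j|>0.7$.

In the Laplace expansion of $\det\tilde Z$ along the long rows, a complementary minor vanishes unless exactly one column is removed from each tree. By multilinearity,
$$\det\tilde Z=\pm\det Y,\qquad Y_{iC}=\sum_{j\in C}\tilde Z_{ij}x_j ,$$
where $Y$ is indexed by the long rows and the trees. If $q=1$ and the long row has sum $r$, then $|\det Y|\le1.04\,r\gamma^{-r}\le1.04\gamma<2$ by (7).

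*Estimate of the long rows.* Let $q\ge2$, and fix a long row $i$ with sum $r\ge3$. This row meets at least two trees. Otherwise, together with the short rows of one tree $C$, it would give $|C|<m$ rows supported on $|C|$ columns.

Set $t_C=\sum_{j\in C}T_{ij}$ and $u_C=\sum_{j\in C}T_{ij}|x_j|\le t_C$. If the row meets at least three trees, then
$$\sum_Cu_C^2\le(r-2)^2+2\le(r-1.3)^2+1 .$$
If it meets exactly two, it has at least two nonzero entries in one of them, say $C$. Then $2\le t_C\le r-1$ and $u_C\le t_C-0.3$, so the sum of squares is at most
$$(t_C-0.3)^2+(r-t_C)^2\le(r-1.3)^2+1 .$$
In both cases, row $i$ of $Y$ has Euclidean norm at most
$$\psi(r)=1.04\,\gamma^{-r}\sqrt{(r-1.3)^2+1}.$$
One finds $\psi(3)<0.90$, $\psi(4)<0.99$ and $\psi(5)<0.997$. For $r\ge5$, we have $\psi(r+1)/\psi(r)\le4.7/(3.7\gamma)<1$. Hadamard's inequality gives $|\det Y|\le1$. ∎

**Proof of Theorem 3.**

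*Small $N$.* The case $N\le4$ is in Remark 1. Formula (5), applied to a graph with a cycle of length five, gives $\kappa_N\le\sqrt2$ for every $N\ge5$. If $N=5$ and $1\le s_i\le\sqrt2$, the block of $T_S$ corresponding to $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ has determinant at least $2-(\sqrt2)^2=0$. Remark 1 and Theorem 1 then give $\kappa_5=\sqrt2$.

*Lower bound.* Let $0<\varepsilon<\gamma^{-N}/50$. After a common scaling of the ratings, assume $1\le s_i\le1+\varepsilon$. Let $T$ be a fully indecomposable diagonal block, of order at least two, of a nonsingular table $T_I$. Let $T'$ be the corresponding block of $T_S$. By Remark 1, it suffices to show that $\det T$ and $\det T'$ have the same sign.

We have $T_{ij}\le T'_{ij}\le(1+\varepsilon)T_{ij}$. Mark the entries of $T$ as in Lemma 1, and rescale each row of $T'$ so that its marked entry agrees with that of $T$. This preserves the sign of the determinant. The result is $T+E$, where $|E_{ij}|\le\varepsilon T_{ij}$ and $E$ vanishes at the marked positions.

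Set $\phi(\zeta)=\det(T+\zeta E)$ and $R=0.04/\varepsilon>1$. By Lemma 1, $|\phi|\le2\gamma^N$ on the disc $|\zeta|\le R$. If $\phi$ vanished at some $\zeta_0\in[0,1]$, the Schwarz–Pick lemma would give
$$|\det T|=|\phi(0)|\le2\gamma^N\,\frac{\zeta_0}{R}\le50\,\varepsilon\gamma^N<1 .$$
This is impossible, because $\det T$ is a nonzero integer. Hence $\phi(0)$ and $\phi(1)$ have the same sign.

*Upper bound.* For $5\le N\le9$, it follows from $\sqrt2-1<7\cdot4^{-9/5}$. For $N\ge10$, write $N=5k+5+r$, with $k\ge1$ and $0\le r\le4$. Split the path $1,\dots,n$ of $\mathcal H_N$ into consecutive arcs
$$X_1,\ Y_1,\ X_2,\ \dots,\ X_k,\ Y_k,\ X_{k+1},$$
where $|X_j|=1$, $|Y_j|=4$ for $j<k$, and $|Y_k|=4+r$. In particular, $X_1=\{1\}$ and $X_{k+1}=\{n\}$. Consider the $\mathcal H_N$-connected partitions
$$\begin{aligned}\sigma&=\big(\{1,a,c\},\ Y_1\cup X_2,\ \dots,\ Y_k\cup X_{k+1},\ \{b,d\}\big),\\ \pi&=\big(X_1\cup Y_1,\ \dots,\ X_k\cup Y_k,\ \{n,a,b\},\ \{c,d\}\big).\end{aligned}$$
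If all ratings other than $s_a$ and $s_c$ equal one, then
$$T_S=\begin{bmatrix}1&&&s_a&s_c\\|Y_1|&1&&&\\&\ddots&\ddots&&\\&&|Y_k|&1&\\&&&1&1\end{bmatrix}.$$
Subtracting $s_c$ times the last row from the first, we find
$$\det T_S=1+(-1)^k(s_a-s_c)\,\Gamma,\qquad\Gamma=\prod_{j=1}^k|Y_j|=4^{k-1}(4+r).$$
In particular, $\det T_I=1$. Moreover, $4^{N/5}/\Gamma=16\cdot4^{r/5}/(4+r)<7$ for $0\le r\le4$.

Give the rating $1+7\cdot4^{-N/5}$ to $a$ if $k$ is odd, and to $c$ if $k$ is even, leaving the other rating equal to one. Then $\det T_S<0$, and Theorem 1 provides weights for which the mG is not tunable. ∎

## Appendix B: Proof of Theorem 4

We first show that the nodes $a,b,c,d$ turn a mismatch in one rating into a feedback between the two ends of the path.

**Lemma 2.** *Let $\delta>0$ and $n\ge3$. Let $L_0$ and $M_0$ be Laplacians of the path $1,\dots,n$ with nonnegative weights. Assume that*
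$$\chi(z)=\det\big(z(I+\delta e_1e_n^T)+M_0L_0\big)$$
*has a root with positive real part. Set $s_a=1+\delta$ and all other ratings equal to one. Then there are positive weights on $\mathcal G_{el}=\mathcal G_c=\mathcal H_{n+4}$ for which $p_S$ has a root with positive real part.*

*Proof.* Extend $L_0$ and $M_0$ by zeros. Let $B$ be the incidence matrix of the edges $nb,ba,cd$, and let $C$ be that of the edges $1c,ca,bd$. Consider the square linear system in $(y,v,\xi,\omega)$
$$v=L_0y+B\xi,\qquad B^Ty=\tau\xi,\qquad zSy+M_0v+C\omega=0,\qquad C^Tv=\tau\omega . \tag{8}$$
Its determinant $\Phi(z,\tau)$ is a polynomial. For $\tau>0$, it vanishes exactly when $\det(zS+ML)=0$, where $L=L_0+\tau^{-1}BB^T$ and $M=M_0+\tau^{-1}CC^T$.

Let now $\tau=0$ and $z\ne0$. The second and fourth equations in (8) read
$$y_a=y_b=y_n,\quad y_c=y_d,\qquad v_a=v_c=v_1,\quad v_b=v_d .$$
The incidence matrix of a forest is injective, and its range consists of the vectors with zero sum on each component. Thus $\xi$ and $\omega$ are eliminated by summing over components.

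In the first equation, the component $\{c,d\}$ gives $v_c+v_d=0$, and hence $v_a+v_b=0$. The other components then give $v_j=(L_0y)_j$ for $1\le j\le n$.

In the third equation, the component $\{b,d\}$ gives $y_c=y_d=-y_n$. The component $\{1,a,c\}$ then gives $z(y_1+\delta y_n)+(M_0v)_1=0$. The remaining ones give $zy_j+(M_0v)_j=0$ for $2\le j\le n$.

Therefore, for $z\neq0$, we have $\Phi(z,0)=0$ if and only if $\chi(z)=0$. Since $\chi$ is monic, $\Phi(\cdot,0)$ is not identically zero. By Hurwitz's theorem, its root in the open right half-plane persists for small $\tau>0$. It persists again when the edges of $\mathcal H_{n+4}$ with zero weight receive small positive weights. ∎

**Proof of Theorem 4.**

*Lower bound.* Let $\varepsilon=\beta^{-N}/(8N)$ and $1\le s_i\le1+\varepsilon$. Consider a nonsingular table $T_I$ of order $m$. Let $T$ be one of its fully indecomposable diagonal blocks, of order $\ell$ and with row sums $r_i$. Let $T'$ be the corresponding block of $T_S$.

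Every row of $T_I$ has sum at least one, so $\sum_i(r_i-1)\le N-m$. Moreover, $k\le3^{k/3}$ for all integers $k\ge0$. Proposition 1-(iii) thus gives $\operatorname{per}T\le2\cdot3^{(N-m)/3}$. Using $|\det T|\ge1$ and the inequality $e^x-1\le2x$ on $[0,1]$, we get
$$\Big|\frac{\det T'}{\det T}-1\Big|\le\big((1+\varepsilon)^\ell-1\big)\operatorname{per}T\le4\ell\varepsilon\,3^{(N-m)/3}.$$
The sum of these bounds over all blocks is at most $4N\varepsilon\,3^{(N-m)/3}\le1$. Multiplying over the blocks yields
$$\Big|\frac{\det T_S}{\det T_I}-1\Big|\le8N\varepsilon\,3^{(N-m)/3}=\beta^{-N}3^{(N-m)/3}. \tag{9}$$

By [1, Proposition 3], the matrix $LM$ has a simple zero eigenvalue and positive eigenvalues $\mu_1,\dots,\mu_{N-1}$. Hence
$$p_I(z)=\sum_{m=1}^Nc_mz^m=z\prod_{j=1}^{N-1}(z+\mu_j).$$
All terms in the expansion (3) of $p_I$ are nonnegative multiples of powers of $z$. The pairs with singular $T_I$ contribute to neither $p_I$ nor $p_S$. Therefore (9) implies
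$$|p_S(z)-p_I(z)|\le\beta^{-N}\sum_mc_m3^{(N-m)/3}|z|^m=\beta^{-N}|z|\prod_j\big(|z|+3^{1/3}\mu_j\big).$$
For $\operatorname{Re}z\ge0$, the Cauchy–Schwarz inequality gives
$$|z|+3^{1/3}\mu_j\le\beta\sqrt{|z|^2+\mu_j^2}\le\beta\,|z+\mu_j| .$$
Thus $|p_S-p_I|\le|p_I|/\beta$ on the closed right half-plane, where $p_S$ can consequently vanish only at $z=0$. Since $0\notin\Lambda$, the mG is stable for $F=1$.

*Upper bound.* Set $m=n-2=N-6$ and $\delta=2^{1-m/2}=16\cdot2^{-N/2}$. With $f_j=e_{j+1}-e_j\in\mathbb R^n$ and $\rho>0$, define
$$L_0=\sum_{j=1}^m\rho^{\,j}f_jf_j^T,\qquad M_0=\sum_{j=1}^m\rho^{-j}f_{j+1}f_{j+1}^T .$$
The product $f_{j+1}^Tf_l$ equals $0$ for $l<j$ and $-1$ for $l=j$. Hence, as $\rho\to0$,
$$M_0L_0\to A=-\sum_{j=1}^mf_{j+1}f_j^T .$$
By Lemma 2 and the continuity of roots, it suffices to find $z$ with $\operatorname{Re}z>0$ for which $z(I+\delta e_1e_n^T)+A$ is singular.

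For $z\ne0$ and a nonzero vector $g\in\mathbb C^m$, set
$$y=\frac1z\Big(\sum_{j=1}^mg_jf_{j+1}-\delta g_me_1\Big).$$
Then $y_n=g_m/z$, and so $z(I+\delta e_1e_n^T)y=\sum_jg_jf_{j+1}$. It follows that $y$ is a nonzero kernel vector whenever $f_l^Ty=g_l$ for $1\le l\le m$. With $g_0=0$, these conditions are
$$(1+z)g_1=\delta g_m,\qquad(1+z)g_l=2g_{l-1}-g_{l-2}\quad(2\le l\le m).$$
Write $z=-\zeta^2$, with $\zeta\notin\{0,\pm1\}$. The sequence $g_l=(1-\zeta)^{-l}-(1+\zeta)^{-l}$ solves the recurrence and satisfies $(1+z)g_1=2\zeta\ne0$. It remains to solve
$$\delta\big[(1-\zeta)^{-m}-(1+\zeta)^{-m}\big]=2\zeta. \tag{10}$$

Substitute $1-\zeta=\frac{1-\mathrm i}{2}e^{-u/m}$. As $m\to\infty$, we have $\zeta\to(1+\mathrm i)/2$, and (10) becomes
$$2e^{\mathrm im\pi/4}e^{u}=1+\mathrm i+o(1),$$
uniformly for $u$ in compact sets. For each residue of $m$ modulo $8$, the limit equation has a simple root with real part $-\frac12\log2$. By Hurwitz's theorem, for all large $m$ equation (10) has a solution $u_m$, where the sequence $u_m$ is bounded and $\operatorname{Re}u_m\to-\frac12\log2$. For this solution,
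$$z=-\zeta^2=-\frac{\mathrm i}2-\frac{u_m}{m}+O(m^{-2}),\qquad\operatorname{Re}z=\frac{\log2+o(1)}{2m}.$$
Hence $\operatorname{Re}z>0$ for all large $m$. ∎
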